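# Smoothness removes the logarithm

Claude

*Autonomous unpublished manuscript*

*Kernel estimation of a locally bounded invariant density for exponentially mixing $C^{1+\alpha}$ maps*

**Abstract**

It is shown that, for every exponentially mixing $C^{1+\alpha}$ map of a compact manifold, the kernel estimator of the invariant density has a variance of the i.i.d. order, locally uniformly wherever the density is bounded. No hyperbolicity is assumed, and the statement is false for $C^1$ maps. If the density is bounded and the dimension is at least two, a typical scalar observation of the system has the i.i.d. variance to first order at all its regular values. Under mixing conditions of higher order, asymptotic normality and the i.i.d. uniform rate are also obtained.

KEYWORDS: Kernel density estimation, Exponential mixing, Smooth dynamical systems, Short returns, Chaotic time series.

&nbsp;

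Our aim is to show that the pointwise i.i.d. rate, obtained by Lardjane [10] for maps conjugated to an $r$-adic transformation, follows from exponential mixing alone as soon as the map has a Hölder derivative. The dimension is arbitrary, and the map may be invertible or have critical points.

Let $M$ be a compact connected Riemannian manifold of dimension $d$, without boundary, with volume $\lambda$ and closed balls $B(x,r)$. Let $T:M\to M$ preserve a probability $\mu$ with density $f$. Since $f$ may vanish, smooth maps of an interval or a cube are covered, by extension to a torus. Draw $X_0$ from $\mu$ and put $X_i=T^iX_0$. Write $N_n(B)$ for the number of indices $0\le i<n$ with $X_i\in B$, and set $\|u\|=\sup|u|+\mathrm{Lip}(u)$. The system is *exponentially mixing* if there are $C_0,\gamma>0$ such that

$$|\mathrm{Cov}(u(X_0),v(X_k))|\le C_0e^{-\gamma k}\|u\|\,\|v\| \tag{E}$$

for all $k\ge0$ and all Lipschitz $u,v$. By mollification, any Hölder or $C^s$ norm gives the same notion.

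Throughout, $U$ is an open set on which $f$ is bounded and $V$ is a compact subset of $U$. The estimator is

$$f_n(x)=\frac1{nh^d}\sum_{i=0}^{n-1}K\big(\mathrm{dist}(x,X_i)/h\big),$$

where $K$ has bounded variation, vanishes outside $[0,1]$, and satisfies $\int_{\mathbb R^d}K(|u|)\,du=1$. The kernel is of order $\beta$ if $K(|u|)$ is orthogonal to the nonconstant monomials of degree less than $\beta$.

For a ball of radius $h$, condition (E) is useful only at lags beyond a multiple of $\log(1/h)$. Bounding the earlier covariances by the variance costs a factor $\log(1/h)$, and a logarithmic loss appears in the rate of Bosq ([3], p. 57). The usual remedy is to assume that $(X_0,X_k)$ has a joint density, which never happens here.

Lardjane removed the loss for his examples by an explicit inequality for intervals, and observed that general correlation bounds were too weak for his proof. Prieur [12], in dimension one, and Hang, Steinwart, Feng and Suykens [9], up to logarithms, work with correlation bounds in which $v$ is measured in $L^1$. Such bounds fail for every invertible map, as $v=u\circ T^{-k}$ shows. Integrated risks are treated by Dedecker and Merlevède [5], and returns to balls with almost every centre by Dolgopyat, Fayad and Liu [6]. These results leave open what (E) implies at a prescribed point.

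**Theorem 1** *Let $T$ be $C^{1+\alpha}$ for some $\alpha\in(0,1]$, and assume (E). There are $C,h_0>0$ such that*

$$\sup_{x\in V}\mathrm{Var}\,f_n(x)\le\frac C{nh^d}\qquad(n\ge1,\ h\le h_0).$$

*If in addition $f$ is $\beta$-Hölder on $U$, $K$ is of order $\beta$ and $h=c\,n^{-1/(2\beta+d)}$, then*

$$\sup_{x\in V}\mathbb E\big(f_n(x)-f(x)\big)^2=O\big(n^{-2\beta/(2\beta+d)}\big).$$

One often observes only a scalar function of the state. For a typical such function, even the constant is that of independent data. Embed $M$ smoothly in a Euclidean space, so that polynomials define functions on $M$.

**Theorem 2** *Let $T$ be $C^{1+\alpha}$, assume (E), and suppose that $d\ge2$ and that $f$ is bounded on $M$. There are an integer $p$ and $\delta>0$ such that the following holds for every $C^1$ function $g:M\to\mathbb R$ and Lebesgue almost every polynomial $P$ of degree at most $p$. Put $Y_i=(g+P)(X_i)$ and*

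$$\varphi_n(y)=\frac1{nh}\sum_{i=0}^{n-1}K(|y-Y_i|/h).$$

*Let $v_n(y)$ be the variance that $\varphi_n(y)$ would have if the $Y_i$ were independent. Then, as $h\to0$,*

$$\mathrm{Var}\,\varphi_n(y)=v_n(y)+O\Big(\frac{h^\delta}{nh}\Big),$$

*uniformly in $n$ and in $y$ in any compact set of regular values of $g+P$.*

Beyond second moments, we use more than pair correlations. For Lipschitz functions $u_1,\dots,u_m$ and times $t_1<\dots<t_m$ with gaps at least $k$, put

$$R=\Big|\mathbb E\prod_iu_i(X_{t_i})-\prod_i\mathbb Eu_i(X_0)\Big|.$$

The system is *exponentially mixing of all orders* if, for each $m$, one has $R\le C_me^{-\gamma_mk}\prod_i\|u_i\|$ with $\gamma_m>0$. It satisfies (W) if $R\le C_0e^{-\gamma k}\sum_i\|u_i\|$ for all $m$ and all complex functions with $|u_i|\le1$. Condition (W) is a form of the weak dependence of Doukhan and Louhichi [8]. Uniform rates with additional logarithms, under related conditions, are found in [9] and [13].

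**Theorem 3** *Let $T$ be $C^{1+\alpha}$, assume (E), and let $h=h_n$.*

*(a) Suppose that the system is exponentially mixing of all orders, that $K\ge0$, and that $h\to0$ and $nh^d\to\infty$. At every point $x$ where $f$ is continuous and positive, $(f_n(x)-\mathbb Ef_n(x))/\sqrt{\mathrm{Var}f_n(x)}$ converges in law to $\mathcal N(0,1)$.*

*(b) Suppose that (W) holds, that $K$ is Lipschitz, and that $(\log n)/n\le h^d\le n^{-\varepsilon}$ for some $\varepsilon>0$. Then, almost surely,*

$$\sup_V|f_n-\mathbb Ef_n|=O\Big(\sqrt{\frac{\log n}{nh^d}}\Big).$$

The last theorem shows that the Hölder condition on the derivative cannot be dropped from the variance bound. It also shows that the literal analogue of Lardjane's inequality, namely $|\mu(B\cap T^{-k}B)-\mu(B)^2|\le C\mu(B)e^{-ck}$, is false under our hypotheses.

**Theorem 4** *(a) Let $\varepsilon(r)\to0$ as $r\to0$. There are a $C^1$ circle map satisfying (E), sets $U,V$ as above, and balls $B_j$ centred in $V$ with radii $r_j\to0$, such that*

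$$\mathrm{Var}\,N_n(B_j)\ge nr_j\,\varepsilon(r_j)\log(1/r_j)\qquad(n\ge1/r_j).$$

*(b) For every integer $s$, there are a $C^s$ circle map satisfying (E), a nonperiodic point $x$ near which $f$ is bounded, and $c>0$, with the following property. For all small $r$, the ball $B=B(x,r)$ and the lag $k=\lceil\log_3(1/r)\rceil$ satisfy*

$$\mu(B\cap T^{-k}B)\ge cr,\qquad \mathrm{Var}\,N_n(B)\ge(1+c)\,n\mu(B)\quad(n\ge2k).$$

The positive results all rest on the next lemma. It bounds returns at lags where (E), applied directly, gives nothing. In what follows $L=\log(1/r)$, and $C,c$ are positive constants whose values may change.

**Lemma 1** *Let $T$ be $C^{1+\alpha}$ and assume (E). There are $a,\chi,C,r_0>0$ such that, if $B=B(x,r)$ with $r\le r_0$ and $\mu(B)\ge r^{d+1}$, and if $1\le k\le aL$, then*

$$\lambda(B\cap T^{-k}B)\le Cr^de^{-\chi k},\qquad \lambda\{z\in B\cap T^{-k}B:\mathrm{dist}(z,T^kz)\le r^2\}\le Cr^{d+1}.$$

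**Proof.** We first check that $B(x,2r)$ cannot be trapped near $x$. Since $\mu$ has no atoms, there is $\rho_0>0$ such that every ball of radius $2\rho_0$ has measure at most $1/2$. Put $A_0=(d+3)/\gamma$. We claim that, for small $r$,

$$T^tB(x,2r)\not\subset B(x,\rho_0)\qquad\text{whenever }t\ge A_0L. \tag{1}$$

Take $u,v$ with values in $[0,1]$ as follows. The function $u$ equals $1$ on $B$ and $0$ outside $B(x,2r)$, with $\|u\|\le2/r$. The function $v$ equals $0$ on $B(x,\rho_0)$ and $1$ outside $B(x,2\rho_0)$, with $\|v\|\le C$. If (1) failed, then $u\cdot v\circ T^t$ would vanish, and (E) would give $r^{d+1}/2\le Ce^{-\gamma t}/r\le Cr^{d+2}$. This proves (1).

We may suppose that $B\cap T^{-k}B$ contains a point $y$. Let $G$ be the map $T^k$, read in normal coordinates at $y$ in both source and target. Thus $|G(0)|\le2r$. Put $D=DG(0)$. There is $\Lambda\ge e+\mathrm{Lip}(T)$, depending only on $M$ and $T$, such that $G$ is defined for $|z|\le\Lambda^{-k}$ and satisfies there

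$$\|DG(z)\|\le\Lambda^k,\qquad\|DG(z)-D\|\le\Lambda^k|z|^\alpha.$$

Indeed, use normal coordinates at $y,Ty,\dots,T^ky$, and finally at $y$ again. This writes $G$ as a composition of $k+1$ maps with uniformly bounded $C^{1+\alpha}$ norms, and the chain rule applies. Set

$$a=\frac{\alpha}{10(d+1)\log\Lambda},\qquad\chi=\frac1{30(A_0+1)},\qquad\eta=\Lambda^kr^{\alpha/2},\qquad\kappa=(2\Lambda^k/\chi)^d.$$

For $k\le aL$ we have $\Lambda^{(d+1)k}\le r^{-\alpha/10}$. Hence $G$ is defined on $\{|z|\le\sqrt r\}$, where $\|DG-D\|\le\eta$. For small $r$, we also have $\kappa\le Cr^{-1/10}$ and $\kappa\eta\le\chi/2$.

We now prove that $D$ has an eigenvalue of modulus at least $e^{\chi k}$. Suppose not. Every point $\zeta$ of the circle $|\zeta|=e^{2\chi k}$ is then at distance at least $\chi$ from the spectrum, so that

$$\|(\zeta-D)^{-1}\|\le\frac{\|\zeta-D\|^{d-1}}{|\det(\zeta-D)|}\le(2\Lambda^k)^{d-1}\chi^{-d}.$$

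Cauchy's formula gives $\|D^j\|\le\kappa e^{2\chi kj}$ for all $j\ge0$. The norm $|z|_*=\sup_{j\ge0}e^{-2\chi kj}|D^jz|$ therefore satisfies

$$|z|\le|z|_*\le\kappa|z|,\qquad|Dz|_*\le e^{2\chi k}|z|_*.$$

For $|z|\le\sqrt r$, it follows that

$$|G(z)|_*\le2\kappa r+(e^{2\chi k}+\kappa\eta)|z|_*\le2\kappa r+e^{3\chi k}|z|_*.$$

Start from $|z|\le3r$. By induction on $j$, as long as $jk\le(A_0+1)L$,

$$|G^j(z)|_*\le(3+2j)\,\kappa r\,e^{3\chi kj}\le CLr^{4/5}\le\sqrt r.$$

Taking $j=\lceil A_0L/k\rceil$, we find $T^{jk}B(x,2r)\subset B(y,\sqrt r)$, in contradiction with (1).

Consequently $\|D\|\ge e^{\chi k}$ and $\|D-I\|\ge\chi$. Choose a unit vector $w$ with $|Dw|=\|D\|$. If $z,z'$ lie in $\{|z|\le2r\}$ on a line parallel to $w$, then

$$|G(z)-G(z')|\ge(\|D\|-\eta)|z-z'|\ge\tfrac12e^{\chi k}|z-z'|.$$

On $B\cap T^{-k}B$, both $|z|$ and $|G(z)|$ are at most $2r$. So this set meets each such line in a set of diameter at most $8re^{-\chi k}$, and Fubini's theorem gives the first bound.

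For the second bound, apply the same argument to $G-\mathrm{id}$. On the set in question $|G(z)-z|\le2r^2$, and the sections have diameter at most $8r^2/\chi$. ■

**Proof of Theorem 1.** We begin by passing from short lags to all lags. Put $A=6d/\gamma$ and $c_k(B)=\mu(B\cap T^{-k}B)-\mu(B)^2$.

**Lemma 2** *Let $T$ be $C^{1+\alpha}$ and assume (E). The following bounds hold for all balls $B$ centred in $V$ with sufficiently small radius $r$.*

*(i) $|c_k(B)|\le Cr^de^{-\chi k}$, unless $aL<k<AL$.*

*(ii) For every $b>0$, $\ \mathbb EN_t(B)^m\le m!\,C_b^m\,Lr^d$ for all $m\ge1$ and $t\le bL$.*

*(iii) $\sum_{k\ge0}|c_k(B)|\le Cr^d$.*

**Proof.** The indicator of a small ball centred in $V$ is within $C\sigma$, in $L^1(\mu)$, of a function with values in $[0,1]$ and norm at most $2/\sigma$. Taking $\sigma=ce^{-\gamma k/3}$ and using (E), we get, for any two such balls,

$$|\mu(B\cap T^{-k}B')-\mu(B)\mu(B')|\le Ce^{-\gamma k/3}. \tag{2}$$

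Since $\chi\le\gamma/6$, this gives (i) for $k\ge AL$. Next,

$$\mu(B\cap T^{-k}B)\le Cr^de^{-\chi k}\qquad(0\le k\le aL). \tag{3}$$

This follows from Lemma 1 if $\mu(B)\ge r^{d+1}$, and from $r\le e^{-\chi k}$ otherwise. As $\mu(B)^2\le Cr^{2d}$, (i) is proved.

Let $\ell=\lfloor aL\rfloor$. If $N_\ell(B)\ge j\ge1$, then the first and last visits are between $j-1$ and $\ell-1$ steps apart. By (3),

$$\mathbb P(N_\ell(B)\ge j)\le\ell\sum_{k=j-1}^{\ell-1}\mu(B\cap T^{-k}B)\le CLr^de^{-\chi j}.$$

This proves (ii) for $t=\ell$. Any $t\le bL$ consecutive times are covered by a bounded number of blocks of length $\ell$, so Minkowski's inequality gives (ii) in general.

Finally, take $t=\lceil AL\rceil$. Expanding the square and using (ii), we obtain

$$2t\sum_{k=1}^t\mu(B\cap T^{-k}B)\le\mathbb EN_{2t}(B)^2\le CLr^d.$$

Together with $t\mu(B)^2\le Cr^d$, and with (i) for $k>t$, this gives (iii). ■

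By (iii), $\mathrm{Var}\,N_n(B)\le Cnr^d$. Write $\psi=K(\mathrm{dist}(x,\cdot)/h)$. Since $K$ has bounded variation, there is a finite signed measure $\nu$ on $(0,1]$, depending only on $K$, such that

$$\psi=\int\mathbf 1_{B(x,sh)}\,d\nu(s)\qquad\mu\text{-a.e.} \tag{4}$$

Minkowski's inequality yields $\mathrm{Var}\sum_{i<n}\psi(X_i)\le Cnh^d$, which is the first assertion.

In normal coordinates at $x$, the density of $\mu$ is $f$ times a smooth function equal to $1$ at the origin. Under the additional assumptions, Taylor's formula therefore bounds the bias by $Ch^\beta$, uniformly on $V$. The risk is $O(h^{2\beta}+1/(nh^d))$, and the second assertion follows. ■

We record a lower bound for later use. Let $K\ge0$, $L=\log(1/h)$ and $b\ge A$. By (2) and (4), the covariances at lags beyond $bL$ have absolute sum $O(h^{2d})$. Since $(\mathbb E\psi(X_0))^2\le Ch^{2d}$,

$$\mathrm{Var}\sum_{i<n}\psi(X_i)\ge n\,\mathbb E\psi(X_0)^2+2\sum_{1\le k\le bL}(n-k)_+\,\mathbb E\psi(X_0)\psi(X_k)-C_b\,nLh^{2d}. \tag{5}$$

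Neither (2) nor (5) uses the smoothness of $T$.

**Proof of Theorem 2.** We first show that there is $\theta>0$ such that

$$\mu\{z:\mathrm{dist}(z,T^kz)\le\rho\}\le C\rho^\theta\qquad(k\ge1,\ \rho>0). \tag{6}$$

We may assume that $r=\sqrt\rho$ is small. If $k\le aL$, cover $M$ by $O(r^{-d})$ balls $B(x,r/2)$. Each contributes at most $Cr^{d+1}$, either because $\mu(B(x,r))<r^{d+1}$ or by the second bound of Lemma 1. The total is $O(r)$.

If $k>aL$, cover $M$ by $O(\sigma^{-d})$ balls of radius $\sigma=r^{\min(1,\gamma a/(6d))}$, and apply (2) to the doubled balls. The total is at most $C\sigma^{-d}(\sigma^{2d}+r^{\gamma a/3})\le C\sigma^d$. This proves (6).

We use polynomial perturbations in the manner of Sauer, Yorke and Casdagli [14]. Fix an integer $m\ge\max(4,78/\theta)$ and put $p=m-1$. It is enough to let $P$ range over a ball $\mathcal P$ in the space of polynomials of degree at most $p$. Write $G=g+P$.

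If $j\le m$ points of $M$ are pairwise more than $\rho$ apart, they have Lagrange polynomials of degree $j-1$ with coefficients $O(\rho^{1-j})$. Evaluation at these points thus has a right inverse of norm $O(\rho^{1-j})$. Hence, for any $y$,

$$\mathrm{Leb}\{P\in\mathcal P:|G-y|\le2h\text{ at all }j\text{ points}\}\le C(h\rho^{1-j})^j. \tag{7}$$

Let $h$ be a negative power of $2$, let $y\in h\mathbb Z$, and let $1\le k\le A\log(1/h)$. Put $\rho=h^{1/26}$, $\sigma=h^{1/m^2}$ and

$$E=\{z:|G(z)-y|\le2h,\ |G(T^kz)-y|\le2h\}.$$

Let $E_1$ be the part of $E$ where $\mathrm{dist}(z,T^kz)>\rho$, and let $E_2=E\setminus E_1$.

Let $Z_1$ be the $\mu^{\otimes2}$-measure of the pairs $(z,z')\in E_1^2$ for which $z,z',T^kz,T^kz'$ are pairwise more than $\rho$ apart. Let $Z_2$ be the $\mu^{\otimes m}$-measure of the $m$-tuples of points of $E_2$ that are pairwise more than $\sigma$ apart. By Fubini's theorem, (6) and (7),

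$$\int_{\mathcal P}Z_1\,dP\le Ch^4\rho^{-12},\qquad\int_{\mathcal P}Z_2\,dP\le C\rho^{\theta m}(h\sigma^{1-m})^m\le Ch^2(h\sigma)^m.$$

By Markov's inequality, outside a subset of $\mathcal P$ of measure $O(h^{3/2})$,

$$Z_1\le h^2\rho,\qquad Z_2\le(h\sigma)^m. \tag{8}$$

For each $h$, only $O(h^{-1}\log(1/h))$ pairs $(y,k)$ can give a nonempty set $E$. The Borel–Cantelli lemma shows that, for almost every $P$, (8) holds for all small dyadic $h$ and all these pairs.

Fix such a $P$, and let $y$ stay in a small neighbourhood of a compact set of regular values. The gradient of $G$ is uniformly continuous, and is bounded away from zero on $\{|G-y|\le2h\}$. So this set meets any ball of small radius $\rho$ in measure at most $Ch\rho^{d-1}\le Ch\rho$. Using also the invariance of $\mu$, we obtain

$$\mu(E_1)^2\le Z_1+Ch\rho\,\mu(E_1),\qquad\mu(E_2)^m\le Z_2+Ch\sigma\,\mu(E_2)^{m-1}.$$

By (8), $\mu(E)\le Ch(\sqrt\rho+\sigma)\le Ch^{1+2\delta}$, where $2\delta=\min(1/52,1/m^2)$.

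Every interval $[y-h,y+h]$ lies in one of the intervals just considered, of comparable length. Moreover $Y_0$ has a bounded density near our set of regular values. Hence the covariances of the sequence $K(|y-Y_i|/h)$ are $O(h^{1+2\delta})$ at lags $1\le k\le A\log(1/(2h))$. At larger lags they are $O(e^{-\gamma k/3})$, by the argument giving (2) and (4). Their absolute sum is $O(h^{1+\delta})$, which proves the theorem. ■

**Proof of Theorem 3.** Here $L=\log(1/h)$.

(a) Fix $m\ge3$. We claim that the joint cumulant of $\psi(X_{t_1}),\dots,\psi(X_{t_m})$ is $O(e^{-ct})$, where $t=\max t_i-\min t_i$. The grouping argument is that of Björklund and Gorodnik [2]. By (4) and multilinearity, it suffices to treat indicators of balls. At a cost $O(\sigma)$, we replace them by functions with values in $[0,1]$ and norm at most $2/\sigma$.

Let $t>0$, and let $Q$ be a large constant. For some $0\le j<m$, none of the $m-1$ gaps between consecutive times lies in $(tQ^{-j-1}/m,\ tQ^{-j}/m]$. Cutting at the larger gaps produces at least two groups of times, each of diameter at most $tQ^{-j-1}$.

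A product over part of a group is a function of the state at the first time of that group, with norm at most $C\sigma^{-1}\Lambda^{tQ^{-j-1}}$. If $Q$ is large enough, mixing of order at most $m$ shows that every mixed moment factorizes over the groups, up to $O(\sigma^{-m}e^{-ct})$. The cumulant vanishes when the groups are independent, so it is $O(\sigma+\sigma^{-m}e^{-ct})$. Optimizing in $\sigma$ proves the claim.

We now sum over $0\le t_1,\dots,t_m<n$. For $b$ large, the tuples with $t>bL$ contribute $O(nh^d)$. There are $O(nL^{m-1})$ other tuples, and for each of them the cumulant equals $\mathbb E\prod_i\psi(X_{t_i})+O(h^{2d})$. Each of these tuples lies in one of $O(n/L)$ time intervals of length $O(L)$. By Lemma 2(ii), their total contribution is

$$O\big((n/L)\,Lh^d+nL^{m-1}h^{2d}\big)=O(nh^d).$$

The $m$-th cumulant of $\sum_{i<n}\psi(X_i)$ is therefore $O(nh^d)$. By (5), its variance is at least $cnh^d$. All normalized cumulants of order at least three tend to zero, which proves (a).

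(b) Let $\ell=\lceil\log n\rceil$, which is comparable to $L$. Cut $\sum_{i<n}(\psi(X_i)-\mathbb E\psi(X_0))$ into consecutive block sums $\xi_j$ of length $\ell$, the last one possibly shorter. Lemma 2(ii) gives $\mathbb E|\xi_j|^m\le m!\,C^m\ell h^d$.

Divide the blocks into $Q$ classes according to $j$ modulo $Q$. Let $S$ be the sum over one class, and let $S^*$ be the sum of independent variables with the same laws. As a function of the first state of its block, $e^{it\xi_j}$ has norm at most $(1+|t|)n^C$. For a large constant $Q$, condition (W) thus gives

$$|\mathbb Ee^{itS}-\mathbb Ee^{itS^*}|\le C(1+|t|)\,n^{-3d-3}.$$

Both sums are bounded by $C_1n$ for a constant $C_1$. Given $0<s<C_1n$, take a function $w$ with values in $[0,1]$ and three uniformly bounded derivatives. Choose it equal to $1$ for $s+1\le|y|\le C_1n$, and to $0$ for $|y|\le s$ and for $|y|\ge C_1n+1$. Then $\int(1+|t|)|\hat w(t)|\,dt\le Cn$. Fourier inversion and Bernstein's inequality yield

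$$\mathbb P(|S|>s+1)\le\mathbb P(|S^*|>s)+Cn^{-3d-2}\le2\exp\Big(-\frac{cs^2}{nh^d+s}\Big)+Cn^{-3d-2}.$$

Take for $s$ a large multiple of $\sqrt{nh^d\log n}$. Since $nh^d\ge\log n$, the right side is $O(n^{-3d-2})$.

Apply this to the $Q$ classes and to an $n^{-3}$-net of $V$, which has $O(n^{3d})$ points. Both $f_n$ and $\mathbb Ef_n$ have Lipschitz constant $O(h^{-d-1})=O(n^2)$. The Borel–Cantelli lemma concludes the proof. ■

**Proof of Theorem 4.** We use the following form of a theorem of Young ([15], Theorems 1 and 3). Let $\Delta$ be a set of positive Lebesgue measure with a countable partition modulo null sets. Suppose that on each element an integer $\tau\ge1$ is constant, and that $F=T^\tau$ is a nonsingular bijection onto $\Delta$, with Jacobian $JF$. Let $s(y,y')$ be the first time at which the $F$-orbits of $y,y'$ lie in different elements. Assume that:

- the values of $\tau$ have greatest common divisor $1$;
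- $\lambda(\tau>n)$ decays exponentially;
- for $y,y'$ in the same element and $0\le t<\tau$, both $|T^ty-T^ty'|$ and $|\log JF(y)-\log JF(y')|$ are $O(2^{-s(y,y')})$.

Then there is an $F$-invariant measure $\mu_0$ on $\Delta$, with density between two positive constants, such that

$$\mu=\sum_{t\ge0}T^t_*\big(\mu_0|_{\{\tau>t\}}\big) \tag{9}$$

is a $T$-invariant probability satisfying (E). The dependence of the constant on $\|u\|\,\|v\|$ follows from the uniform boundedness principle.

(a) We start from Bowen's Cantor set of positive measure [4]. Beginning with $[5,6]$, remove from each interval of generation $k\ge0$ a central gap of length $2^{-k-2}(k+1)^{-2}$. The remaining set has positive measure and is coded, in increasing order, by binary sequences. We write $[w]$ for its cylinders.

The shift $\Sigma$ doubles Lebesgue measure on $[0]$ and on $[1]$. It extends to a $C^1$ map on the convex hull of each, with derivative $2$ on the Cantor set, because the ratio of successive gap lengths tends to $2$. Let $\Delta=[1]$, partitioned by the cylinders $D_k=[10^k1]$, $k\ge0$.

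Put $T(y)=2y$ on the interval $[0,2]$, $\ T=\Sigma$ on the cylinder $[0]$, and $T(y)=\Sigma(y+2.1)$ on $\Delta-2.1\subset(3.5,4)$. By a *hop of delay $m$* from a set $P$ to a translate $P+t\subset(2,4)$, we mean that $T(y)=2^{-m}(y+t)$ on the hull of $P$. In that case $T^{m+1}y=y+t$.

Each $D_k$ makes a first hop of delay $2k+2$. For ordinary $k$, it goes directly to $D_k-2.1$. The exceptions form a rapidly increasing sequence $(k_j)_{j\ge4}$ of large integers.

For $k=k_j$, put $N=\lfloor k/j\rfloor$, and place translates $P_1,\dots,P_I$ of $D_k$ from left to right, starting at $3+2^{-j}$. The first $N$ left endpoints are spaced by $2^{-k}$. Each later spacing is $4^j$ times the preceding one, and we stop at the first spacing that is at least $16^{-j}$. For $k_j$ large, $I\le2k/j$, and all these sets lie in an interval of length $3\cdot4^{-j}$. The first hop takes $D_k$ to $P_1$. Hops of delay $8j$ then take each $P_i$ to $P_{i+1}$, and take $P_I$ to $D_k-2.1$.

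We check that $T$ has a $C^1$ extension. On the hulls of the $P_i$ we have $|T|\le4\cdot256^{-j}$. On their union, $T$ has Lipschitz constant $O(16^{-j})$. Indeed, each spacing is at most $4^j$ times the preceding one, and $P_I$ is at distance at least $16^{-j}/2$ from the others. Cubic interpolation across the gaps gives an extension of $C^1$ norm $O(16^{-j})$, supported within $4^{-j}$ of the hull of $\bigcup_iP_i$.

Similarly, the gaps adjacent to $D_k$ have length at least $c\,2^{-k}(k+1)^{-2}$. So its first hop extends into a third of each gap, with $C^1$ norm $O((k+1)^22^{-k})$. All these extensions have disjoint supports, and their norms tend to zero. Their sum is therefore $C^1$. Adding disjointly supported extensions of the three initial formulas gives a $C^1$ function supported in $(-1,7)$, hence a $C^1$ map of $\mathbb R/10\mathbb Z$.

The set $D_k$ returns onto $\Delta$ by the map $F=\Sigma^{k+1}$, of constant Jacobian, after a time $\tau=O(k+1)$. For ordinary $k$, this time is $3k+4$. The intermediate maps are contractions, translations or shifts. Young's theorem applies, and $\mu_0$ is proportional to $\lambda|_\Delta$. On $U=(2.5,3.5)$, the measure (9) is a constant multiple of Lebesgue measure on the disjoint sets $P_i$. Thus $f$ is bounded on $U$.

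Let $B_j$ be the hull of $P_1\cup\dots\cup P_N$. Its radius $r_j$ is comparable to $N2^{-k}$, and $\log(1/r_j)$ is comparable to $k$. For $1\le t<N$,

$$\mu(B_j\cap T^{-(8j+1)t}B_j)\ge c\,(N-t)2^{-k}.$$

These lags are at most $9k$. For $k_j$ large and $n\ge1/r_j$, (5) gives

$$\mathrm{Var}\,N_n(B_j)\ge c\,nNr_j\ge(c/j)\,nr_j\log(1/r_j).$$

Choose $k_j$ so large that $\varepsilon(r_j)\le j^{-2}$, and discard finitely many of the balls. This proves (a).

(b) Let $S(y)=3y\bmod1$, $\ x=1/3$, $\ \Delta=[1/3,2/3]$ and $J=[2/9,1/3]$. For $j\ge10$, put $W_j=x+3^{-j}J$, so that $S^jW_j=J$.

Let $\phi(v)=v/(1+v)^3$. Choose smooth functions $q_j$ on $[0,1/9]$ with mean $1$, equal to $1$ near $1/9$ and on $[0,9^{-j}/2]$, such that, uniformly in $j$,

$$\tfrac12\le q_j\le3^j,\qquad q_j(t)\asymp1+3^j\phi(3^jt),\qquad|q_j^{(m)}(t)|\le C_mt^{-m}q_j(t).$$

To obtain them, cut off $3^j\phi(3^jt)/40$ smoothly on $[9^{-j}/2,9^{-j}]$ and on $[1/40,1/20]$, where it is bounded. Add $1$, and subtract the excess mass, which is at most $1/80$, using a fixed bump in $(1/20,1/10)$.

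Define $q(x+3^{-j}(1/3-t))=q_j(t)$ on $W_j$, and $q=1$ elsewhere. Let $g$ be the circle homeomorphism that preserves each $W_j$, is the identity elsewhere, and satisfies $(g^{-1})'=q$. We first study $T_0=S\circ g$.

The intervals $I$ of first return of $S$ to $\Delta$ are the ternary cylinders $[1w1]$, where $w$ is a word in the digits $0,2$. Each lies either inside one $W_j$ or outside all of them. The first return map of $T_0$ is $F=S^\tau\circ g$ on $g^{-1}I$. Its derivative is at least $3$, because $\tau\ge j+2$ on $W_j$.

If $I\subset W_j$, the interval $S^jI\subset J$ is no longer than its distance to $1/3$. The bound $|q_j'|\le Cq_j/t$ then gives

$$|\log F'(y)-\log F'(y')|\le C|Fy-Fy'|.$$

Also, $|T_0^ty-T_0^ty'|\le|Fy-Fy'|$ for $t<\tau$, and the value $\tau=1$ occurs. Since $q\in L^{3/2}$, Hölder's inequality gives $\lambda(\tau>n)\le C(2/3)^{n/3}$. Young's theorem applies, and the invariant density lies between two positive constants on $\Delta$.

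The density is also bounded on $J$. Indeed, one step of $S$, restricted to the complement of $\Delta$, multiplies the supremum of a density by at most $2/3$. This controls, in (9), the mass starting outside the $W_j$. The mass starting in $W_j$ stays in $[0,1/9]$ until it reaches $J$ at time $j$. These arrivals have total density at most $C\sum_j3^{-j}q_j\le C$, and from then on the same contraction applies.

Now let $B=B(x,r)$ and $k=\lceil\log_3(1/r)\rceil$. Then $W_k\subset B$, and

$$\mu(B\cap T_0^{-k}B)\ge c\,3^{-k}\int_0^{3^{-k}}q_k(t)\,dt\ge cr.$$

The variance bound follows from (5), since $cr\le\mu(B)\le Cr$. The point $x$ is mapped to the fixed point $0$, so it is not periodic.

It remains to make the map smooth at $x$, its only singular point. Near $x$, the quantities $|g(y)-x|$ and $|y-x|$ are comparable, and the derivatives of $g$ of order at most $s$ are $O(|y-x|^{-C_s})$. Hence $(g(y)-x)^p$ is $C^s$ for a large odd integer $p$.

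Let $H$ be a smooth circle homeomorphism that equals $y^p$ near $0$, is the identity on $[1/5,4/5]$, and is a local diffeomorphism away from $0$. Put $T=HT_0H^{-1}$. This map equals $3^py$ near $0$ and $3^p(g(y)-x)^p$ near $x$, and it is smooth elsewhere. The measure $H_*\mu$ has a density, and it satisfies (E) because $H$ is Lipschitz. Visits to small balls around $x$ are unchanged. ■

The mechanism behind Lemma 1 is that a short return can be iterated. If the return did not expand, a small ball would follow it until a lag at which (E) applies. The idea that exponential mixing forces expansion is not new. Nowicki and Sands [11] relate it to uniformly repelling periodic orbits for S-unimodal maps, and Dolgopyat, Kanigowski and Rodriguez Hertz [7] use it to obtain a positive Lyapunov exponent. Here it is made uniform over approximate returns in any dimension. The Hölder condition gives a range of short lags proportional to $\log(1/r)$, and this is why Lemma 2 can cover the remaining lags with a bounded number of blocks.

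The boundedness of $f$ can be relaxed. Suppose that $f\in L^p(U)$ with $p>1$. Hölder's inequality converts Lemma 1 into a bound for $\mu$, and (2) holds with a smaller exponent. The proof of Lemma 2 then gives $\sum_k|c_k(B)|\le C\big(r^{d(1-1/p)}\|f\|_{L^p(B)}+r^d\big)$.

Some questions remain. We do not know whether Theorem 3 holds under (E) alone. The densities in Theorem 4 are bounded near the balls considered, but we do not claim that they are continuous there. Part (b) shows that, under (E), visits can cluster at a nonperiodic point of a $C^s$ map. This contrasts with the dichotomy between periodic and nonperiodic continuity points proved in [1] under decay against $L^1$. We do not know whether it can happen for a $C^\infty$ map with a smooth positive density.

**References**

[1] H. Aytaç, J. M. Freitas and S. Vaienti. Laws of rare events for deterministic and random dynamical systems. *Trans. Amer. Math. Soc.*, 367:8229–8278, 2015.

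[2] M. Björklund and A. Gorodnik. Central limit theorems for group actions which are exponentially mixing of all orders. *J. Anal. Math.*, 141:457–482, 2020.

[3] D. Bosq. *Nonparametric Statistics for Stochastic Processes: Estimation and Prediction.* Springer, 2nd edition, 1998.

[4] R. Bowen. A horseshoe with positive measure. *Invent. Math.*, 29:203–204, 1975.

[5] J. Dedecker and F. Merlevède. Density estimation for β-dependent sequences. arXiv:1605.05055, 2016.

[6] D. Dolgopyat, B. Fayad and S. Liu. Multiple Borel–Cantelli lemma in dynamics and MultiLog law for recurrence. *J. Mod. Dyn.*, 18:209–289, 2022.

[7] D. Dolgopyat, A. Kanigowski and F. Rodriguez Hertz. Exponential mixing implies Bernoulli. *Ann. of Math.*, 199:1225–1292, 2024.

[8] P. Doukhan and S. Louhichi. A new weak dependence condition and applications to moment inequalities. *Stochastic Process. Appl.*, 84:313–342, 1999.

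[9] H. Hang, I. Steinwart, Y. Feng and J. A. K. Suykens. Kernel density estimation for dynamical systems. *J. Mach. Learn. Res.*, 19:1–49, 2018.

[10] S. Lardjane. Determinism is not a curse. *J. Nonparametr. Stat.*, 15:479–483, 2003.

[11] T. Nowicki and D. Sands. Non-uniform hyperbolicity and universal bounds for S-unimodal maps. *Invent. Math.*, 132:633–680, 1998.

[12] C. Prieur. Density estimation for one-dimensional dynamical systems. *ESAIM Probab. Stat.*, 5:51–76, 2001.

[13] N. Ragache and O. Wintenberger. Convergence rates for density estimators of weakly dependent time series. arXiv:math/0603254, 2006.

[14] T. Sauer, J. A. Yorke and M. Casdagli. Embedology. *J. Stat. Phys.*, 65:579–616, 1991.

[15] L.-S. Young. Recurrence times and rates of mixing. *Israel J. Math.*, 110:153–188, 1999.
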